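\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nx}{{\bigcirc}}
\title{The Decision Problem for Modal Herbrand Formulae\\ on Ordered Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks when Herbrand formulae remain decidable once modal operators are added. A modal Herbrand formula is built from literals by $\wedge$, $\forall$, $\exists$, $\Box$ and $\Diamond$, without disjunction, identity or function symbols. Domains are constant. Let $\F$ be a class of preorders, or of strict partial orders, that is defined by universal first-order sentences and contains arbitrarily long chains. It is proven that satisfiability over $\F$ is decidable iff $\F$ contains every finite tree. The undecidability half holds for every class of transitive frames that has unbounded depth and omits a finite tree, and hence for every infinite linear flow of time. For the flow $(\N,\leq)$, the problem is shown to be $\Pi^0_2$-complete. With the next-time operator, it becomes $\Sigma^1_1$-complete, even for monadic formulae.
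\end{abstract}

\section{Introduction}

\begin{defi}
A \emph{modal Herbrand formula} is a closed formula built from atomic and negated atomic formulae by means of $\wedge$, $\forall$, $\exists$, $\Box$ and $\Diamond$. It contains no identity sign, names or function symbols.
\end{defi}

Without $\Box$ and $\Diamond$, these are, up to prenexing, the Herbrand formulae, whose satisfiability is decidable by unification; cf.\ \cite{Boerger}, section 8.2.2. Lampert \cite{Lampert} decides them without Skolem functions. He starts from the observation that any contradiction already arises between two literals, and he closes by asking how far beyond Herbrand formulae the search for a contradiction can be kept finite. I will pursue this question for formulae that still lack $\vee$ but contain modal operators. No restriction is placed on quantifier alternation, on the arity of predicates or on the free variables below a modal operator. The answer depends on the frames.

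\begin{defi}
A \emph{frame} is a non-empty set of worlds with a binary relation $R$. A \emph{model} on it has one non-empty domain, common to all worlds, and interprets the predicate letters at each world. $\Sat(\F)$ is the set of modal Herbrand formulae that are true at some world of some model on a frame in the class $\F$.
\end{defi}

\begin{exa}
The formula $\Diamond(p\wedge\Box\neg q)\wedge\Diamond(q\wedge\Box\neg p)$ is contradictory on reflexive linear orders, since each of its two witnesses must strictly precede the other. No two of its literals suffice for the contradiction. The formula $\forall x\exists y\,\Diamond(Px\wedge\Box\neg Py)$ calls for an infinite descending sequence of moments. It is satisfiable on $(\mathbb{Q},\leq)$ but not on $(\N,\leq)$.
\end{exa}

\begin{defi}
In a transitive frame, $u\sqsubseteq v$ means that $u=v$ or $uRv$. A \emph{forest} is a non-empty finite partial order in which the predecessors of each point form a chain. A \emph{tree} is a forest with a least point. A \emph{copy} of a forest $F$ in a frame is a map $g$ from $F$ to the worlds such that $a\leq b$ iff $g(a)\sqsubseteq g(b)$. A class of transitive frames \emph{omits} $F$ if none of its frames contains a copy of $F$. It has \emph{unbounded depth} if it omits no finite chain. A class of frames is \emph{universal} if it is defined by a set of universal first-order sentences in $R$ and $=$.
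\end{defi}

The main results are the following three theorems.

\begin{thm}\label{undec}
Let $\F$ be any class of transitive frames that has unbounded depth and omits a tree. Then $\Sat(\F)$ is undecidable. This holds even for formulae in which $\Box$ occurs only in front of negated atoms.
\end{thm}

This covers every infinite linear order, the class of finite linear orders, the interval orders, and every transitive class of bounded width and unbounded depth. For universal classes the condition is exact. In the next theorem, trees are read as reflexive orders in the case of preorders and as strict orders in the other case.

\begin{thm}\label{dicho}
Let $\F$ be a universal class of preorders, or a universal class of strict partial orders, of unbounded depth. Then $\Sat(\F)$ is decidable iff $\F$ contains every tree. If $\F$ is defined by a single universal sentence, then this criterion can be checked effectively, and $\Sat(\F)$ is $\Pi^0_1$-complete when it fails.
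\end{thm}

Thus, on the frames of quantified S4 the formulae are decidable, but forbidding any one tree other than a chain makes them undecidable. The assumption on depth cannot be dropped, since one-point frames give the classical case.

\begin{thm}\label{time}
$\Sat((\N,\leq))$ is $\Pi^0_2$-complete. If the next-time operator $\nx$ is admitted as well, satisfiability on $(\N,\leq)$ is $\Sigma^1_1$-complete, even for predicate letters of arity at most one.
\end{thm}

The closest earlier work is Hemaspaandra's study \cite{Hemaspaandra} of the propositional fragment, called poor man's logic. She showed that restricting the frames can raise its complexity, for example to PSPACE-completeness when worlds have at most two successors. Propositional modal satisfiability is decidable over every class of transitive frames defined by a universal sentence \cite{Michaliszyn}. With quantifiers and all Boolean connectives, two variables suffice for undecidability \cite{Kontchakov}, and on $(\N,\leq)$ they suffice for $\Sigma^1_1$-hardness \cite{Rybakov}. These results do not address formulae without $\vee$. The best-known decidable fragments restrict the free variables below a modal operator \cite{Hodkinson,Wolter} or tie quantifiers to modal operators \cite{Joshi}. The decidable case of Theorem \ref{dicho} for preorders is close to the unification methods of Ohlbach \cite{Ohlbach} and Wallen \cite{Wallen}, and I claim no novelty for its idea. To my knowledge, Theorem \ref{undec}, the resulting dichotomy and Theorem \ref{time} are new.

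Section \ref{canon} treats the decidable case. Sections \ref{stack} to \ref{formulae} prove Theorems \ref{undec} and \ref{dicho}. Sections \ref{links} to \ref{next} prove Theorem \ref{time}. Section \ref{outlook} lists open questions. Throughout, formulae are rectified, `subformula' means an occurrence of a subformula, and $|\phi|$ is the number of subformulae of $\phi$.

\section{Canonical Frames}\label{canon}

This section decides satisfiability over all preorders (the \emph{reflexive reading}) and over all strict partial orders (the \emph{strict reading}).

\begin{defi}
The \emph{worlds}, \emph{individuals} and \emph{demands} of a formula $\phi$ are generated simultaneously. A demand $\delta=(w,A,\theta)$ consists of a world, a subformula and an assignment of individuals to the variables bound above $A$. One starts with a world $o$, an individual $c$ and the demand $(o,\phi,\emptyset)$.
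\begin{enumerate}
\item $(w,A\wedge B,\theta)$ yields $(w,A,\theta)$ and $(w,B,\theta)$.
\item $(w,\forall xB,\theta)$ yields $(w,B,\theta[x:=a])$ for each individual $a$.
\item $\delta=(w,\exists xB,\theta)$ creates an individual $\langle\delta\rangle$ and yields $(w,B,\theta[x:=\langle\delta\rangle])$.
\item $\delta=(w,\Diamond B,\theta)$ creates a world $\langle\delta\rangle$, a child of $w$, and yields $(\langle\delta\rangle,B,\theta)$.
\item $(w,\Box B,\theta)$ yields $(v,B,\theta)$ for each world $v$ with $wRv$.
\end{enumerate}
Here $wRv$ means that $v$ is a proper descendant of $w$ or, in the reflexive reading, $w$ itself. The worlds with $R$ form the \emph{canonical frame}. A \emph{clash} is a pair of demands at one world for literals that are complementary under their assignments. A \emph{derivation} is a finite list of demands, beginning with $(o,\phi,\emptyset)$, each later member of which is yielded by an earlier one and uses only $o$, $c$ and objects created by earlier ones.
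\end{defi}

\begin{lem}\label{canonical}
If $\phi$ is satisfiable in a frame of the given reading, there is no clash. If there is no clash, $\phi$ is satisfiable in its canonical frame.
\end{lem}

\begin{proof}
Given a model, send $o$ to a world at which $\phi$ is true, send $c$ to any element, and send each $\langle\delta\rangle$ to a witness for $\delta$. By transitivity, and by reflexivity in the reflexive reading, this map preserves $R$. By induction on their generation, all demands become true. So none clash.

Conversely, take the individuals as the domain, and make an atom true at $w$ iff it is demanded at $w$. If there is no clash, all demanded literals are true. By induction on $A$, every demand $(w,A,\theta)$ is true.
\end{proof}

\begin{lem}\label{short}
If there is a clash, then some derivation contains a clash and has at most $2|\phi|$ members in the reflexive reading, or at most $2|\phi|(1+|\phi|4^{|\phi|})$ members in the strict reading.
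\end{lem}

\begin{proof}
Fix a derivation of a clash. Tracing the two clashing demands back to $(o,\phi,\emptyset)$ gives a set $H$ of at most $2|\phi|$ demands. Call a world \emph{marked} if it is the first component of a member of $H$.

I define a map $h$ on individuals and marked worlds in the order of their creation, and write $h(w,A,\theta)$ for $(h(w),A,h\circ\theta)$. Put $h(o)=o$, and put $h(\langle\delta\rangle)=\langle h(\delta)\rangle$ for $\delta\in H$. Send all other individuals to $c$. For any other marked world $v$, let $u$ be its nearest marked proper ancestor. In the reflexive reading, put $h(v)=h(u)$. In the strict reading, $h(v)$ will be a proper descendant of $h(u)$, chosen below.

In both readings, $h$ preserves $R$ on marked worlds. Hence the demands $h(\delta)$ with $\delta\in H$ are yielded by one another as before, and two of them clash. In the reflexive reading they use only $o$, $c$ and objects that they themselves create. This proves the first bound.

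In the strict reading, let the \emph{type} of a world consist of the set of subformulae demanded at it and the set of subformulae $\Box B$ demanded at its proper ancestors. There are at most $4^{|\phi|}$ types. The type of $w$ determines which subformulae $\Diamond B$ create children of $w$. Together with $\Diamond B$, it also determines the type of such a child. So $h$ can be chosen to preserve types: if $h(u)$ has the type of $u$, then some proper descendant of $h(u)$ has the type of $v$ and lies at most $4^{|\phi|}$ steps away. Let this be $h(v)$.

Each of these steps needs at most $|\phi|$ additional demands. To see this, take a demand for the required $\Diamond B$ at the current world and trace it back to the last use of rule (4), or to the start. That use created the current world or one of its ancestors, so its premise is already listed. Repeat the remaining inferences, using $c$ for every universal quantifier. This gives the second bound.
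\end{proof}

\begin{thm}\label{decidable}
Satisfiability is decidable over all preorders, where it is in coNP, and over all strict partial orders.
\end{thm}

\begin{proof}
By Lemmas \ref{canonical} and \ref{short}, it suffices to inspect the finitely many derivations of the stated length. In the reflexive reading, such a derivation can be guessed and checked in polynomial time if each $\langle\delta\rangle$ is stored as a pointer to $\delta$.
\end{proof}

\section{Stack Graphs}\label{stack}

This section introduces the graphs that modal Herbrand formulae will describe. The encoding is a variant of the usual representation of machine steps by binary clauses; cf.\ \cite{Boerger}, section 2.1. For $k\geq1$, let $\Pi$ be the prefix
\[
\exists z\,\forall x_1\,\exists y_0\,\exists y_1\,\forall x_2\ldots\forall x_k .
\]

\begin{defi}
A \emph{stack graph} is given by $k$, a finite set $Q$ of states and a finite set of \emph{rules} $r=(q,\bar u_r,q',\bar v_r)$. Here $q,q'\in Q$, and $\bar u_r,\bar v_r$ are equally long lists of variables of $\Pi$. The rule \emph{leaves} $q$ and \emph{enters} $q'$. Every state is assumed to occur in some rule.

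The vertices are the tuples $(q,s_1,\ldots,s_k)$ of a state and $k$ binary words, the \emph{stacks}. Such a vertex assigns the empty word to $z$, the word $s_j$ to $x_j$, and the word $bs_1$ to $y_b$. The rule $r$ gives an edge from a vertex $u$ with state $q$ to a vertex $v$ with state $q'$ whenever the value of $\bar u_r$ at $u$ equals the value of $\bar v_r$ at $v$.
\end{defi}

\begin{exa}
Write $\bar x'$ for $x_2\ldots x_k$. The following rules act on the first stack and keep the others.
\begin{center}
\begin{tabular}{lll}
Operation & $\bar u_r$ & $\bar v_r$\\\hline
push $b$ & $y_b\bar x'$ & $x_1\bar x'$\\
pop $b$ & $x_1\bar x'$ & $y_b\bar x'$\\
test for emptiness & $x_1x_1\bar x'$ & $zx_1\bar x'$\\
replace by an arbitrary word & $\bar x'$ & $\bar x'$
\end{tabular}
\end{center}
Rules can also permute the stacks. Hence any instruction that performs a bounded number of these operations on any of the stacks can be carried out through intermediate states, with a bounded number of edges. Reversing all edges of a stack graph gives a stack graph.
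\end{exa}

Paths may repeat vertices. The \emph{rank} of a vertex is the supremum of the lengths of the paths that end in it. A graph is \emph{bounded} if its ranks have a common finite bound. These notions concern all vertices, including those that no intended computation reaches. I control the latter by means of Hooper's theorem, which has been used in a similar way for Datalog \cite{Hillebrand}.

\begin{thm}[Hooper \cite{Hooper}; cf.\ \cite{Kari}]
Let $A$ be recursively enumerable. From $e$ one can compute a Turing machine $H_e$ that halts from every configuration, with arbitrary infinite tape contents, iff $e\in A$.
\end{thm}

By K\"onig's lemma, a machine that halts from every configuration does so within a uniform number of steps. Fix an effectively inseparable pair $A,B$ of disjoint recursively enumerable sets \cite{Rogers}.

\begin{lem}\label{insep}
From $e$ one can compute a stack graph $G_e$ that is bounded if $e\in A$ and has a directed cycle if $e\in B$.
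\end{lem}

\begin{proof}
Let $M_e$ be a deterministic Turing machine that, started on the blank tape, reaches a designated state iff $e\in B$. Code tape symbols by binary blocks of fixed length. Use two stacks for the tape of $H_e$ and two for that of $M_e$. A step of $H_e$ is blocked if the block that it needs cannot be popped. For $M_e$, an empty stack supplies a blank.

The graph has two kinds of instructions. A \emph{joint step} advances both machines by one step. A \emph{reset} is available when $M_e$ is in its designated state. It gives $H_e$ an arbitrary state and arbitrary stacks, and it gives $M_e$ its initial state and empty stacks.

Let $e\in A$, and let $H_e$ always halt within $\ell$ steps. Then no path contains more than $\ell$ consecutive joint steps. After a complete reset, $M_e$ runs from its initial configuration. Since $e\notin B$, no further reset begins. So $G_e$ is bounded.

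Let $e\in B$. Then $e\notin A$, and $H_e$ has an infinite run. Start $M_e$ in its initial configuration, and start $H_e$ with a sufficiently long piece of the initial tape of that run. Joint steps lead to the designated state, and a reset leads back to the starting vertex.
\end{proof}

\begin{lem}\label{ranks}
It is $\Pi^0_2$-hard to decide whether every vertex of a stack graph has finite rank.
\end{lem}

\begin{proof}
It is $\Pi^0_2$-complete to decide whether a deterministic two-stack machine halts on every input, where the input is placed on the first stack and the second is empty. Add a third stack as a clock, and let each instruction first pop a symbol from the clock. Add a new state \emph{top} that no rule enters. From it, one rule leads to the initial state, keeping the first stack, emptying the second and setting the clock arbitrarily.

The paths that start at a vertex with any other state have bounded length, because of the clock. The paths that start at a \emph{top} vertex with first stack $s$ have bounded length iff the machine halts on $s$. Now reverse all edges.
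\end{proof}

\section{Cyclic Systems}\label{cyclic}

This section contains the combinatorial core of Theorem \ref{undec}. A cycle of conditions of the form `$v$ is not below $u$' forces two worlds to be incomparable. I will show that nested cycles force every forest, however long the cycles are.

\begin{defi}
A \emph{cyclic system of height $n$} in a transitive frame consists of a number $m\geq1$ and a map $g$ from the sequences over $\mathbb{Z}_m$ of length at most $n$ to the worlds. For all sequences $\sigma,\tau$ and all $i\in\mathbb{Z}_m$ for which the expressions are defined, it must satisfy
\begin{equation}\label{system}
g(\sigma)\sqsubseteq g(\sigma i),\qquad g(\sigma(i+1))\not\sqsubseteq g(\sigma i\tau).
\end{equation}
\end{defi}

For each $\sigma$, the map $\tau\mapsto g(\sigma\tau)$ is again a cyclic system, the \emph{subsystem at $\sigma$}. All its worlds $w$ satisfy $g(\sigma)\sqsubseteq w$.

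\begin{lem}\label{forest}
For every forest $F$, the range of every cyclic system of height at least $2|F|-2$ contains a copy of $F$.
\end{lem}

\begin{proof}
The proof is by induction on $|F|$. The case of one point is trivial.

Let $F$ be a tree that results from a forest $F'$ by adding a least point. Take a copy of $F'$ in the subsystem at $0$, and add $g(\varepsilon)$, where $\varepsilon$ is the empty sequence. This world lies below all worlds of the copy. It lies strictly below them, since $g(0\tau)\sqsubseteq g(\varepsilon)$ would give $g(0)\sqsubseteq g(-1)$, contrary to (\ref{system}).

Otherwise, $F$ is the disjoint union of two forests $F_1$ and $F_2$. For each $i\in\mathbb{Z}_m$, choose a copy $A_i$ of $F_1$ among the worlds $g(i\tau)$ with $|\tau|\leq2|F_1|-2$. For each $a=g(i\tau)$ in $A_i$, choose a copy $B_{i,a}$ of $F_2$ in the subsystem at $i\tau$. The remaining height suffices for this.

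All worlds of $A_{i+1}$ lie above $g(i+1)$. By (\ref{system}), therefore,
\begin{equation}\label{oneway}
a'\not\sqsubseteq w\quad\mbox{for all }a'\in A_{i+1}\mbox{ and }w\in B_{i,a}\cup\{a\}.
\end{equation}
Suppose that, for some $i$ and $a$, no world of $B_{i,a}$ lies below a world of $A_{i+1}$. Then $A_{i+1}\cup B_{i,a}$ is a copy of $F$.

If there are no such $i$ and $a$, then each $a\in A_i$ has some $w\in B_{i,a}$ and $a'\in A_{i+1}$ with $a\sqsubseteq w\sqsubseteq a'$. By (\ref{oneway}), $a'\not\sqsubseteq a$. Going round the cycle repeatedly yields an infinite strictly ascending sequence in the finite set $\bigcup_iA_i$. This is impossible.
\end{proof}

\section{Formulae for Stack Graphs}\label{formulae}

This section translates stack graphs into modal Herbrand formulae and proves Theorems \ref{undec} and \ref{dicho}.

\begin{defi}
Let $G$ be a stack graph, $\bar p$ a list of variables and $M$ a conjunction of atoms. Let $\Phi_0[\bar p,M]$ be the empty conjunction, and put
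\[
\Phi_{n+1}[\bar p,M]\;=\;\Pi\bigwedge_{q\in Q}\Diamond\bigl(M_q\wedge N_q\wedge\Phi_n[\bar p\,x_1\ldots x_k,\;M_q]\bigr),
\]
where
\begin{align*}
M_q&=M\wedge\bigwedge_{r\text{ leaves }q}E_r(\bar p,\bar u_r),\\
N_q&=\bigwedge_{r\text{ enters }q}\bigl(\neg E_r(\bar p,\bar v_r)\wedge\Box\neg E_r(\bar p,\bar v_r)\bigr).
\end{align*}
Each use of this recursion takes new variables for $\Pi$ and new predicate letters $E_r$. The formula $\Phi_n(G)$ is $\Phi_n[\bar p,M]$ with $\bar p$ and $M$ empty.
\end{defi}

The formula asks for a world for each vertex, and above that world for a further set of worlds of the same kind, $n$ times over. The atoms in $M_q$ are inherited by all the later worlds. The next lemma makes this precise.

\begin{lem}\label{meaning}
Let $n\geq1$. A transitive frame satisfies $\Phi_n(G)$ iff there is a map $w$ from the sequences of at most $n$ vertices of $G$ to the worlds such that, whenever the expressions are defined,
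\begin{enumerate}
\item $w(\sigma)\,R\,w(\sigma v)$, and
\item $w(\sigma v)\not\sqsubseteq w(\sigma u\tau)$ if there is an edge from $u$ to $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Phi_n(G)$ be true at a world $w(\varepsilon)$. Choose a witness for $z$ and functions $f_0,f_1$ that supply witnesses for $y_0,y_1$. Send the empty word to the witness for $z$, and send the word $bs$ to the $f_b$-value of the image of $s$. Each vertex $v$ now determines an assignment to the variables of $\Pi$ and one conjunct $\Diamond(\ldots)$. Let $w(v)$ be a witness for that conjunct. Repeat the construction at $w(v)$ with the inner formula, and so on. Then (1) holds.

Suppose that $r$ gives an edge from $u$ to $v$. Under the assignments chosen for $\sigma u$ and $\sigma v$, the atoms $E_r(\bar p,\bar u_r)$ and $E_r(\bar p,\bar v_r)$ have the same arguments. This atom is true at every $w(\sigma u\tau)$, since it is inherited. It is false at $w(\sigma v)$ and at all successors of that world. So (2) holds.

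Conversely, let $w$ be given. Take the binary words as the domain, with the empty word as the witness for $z$ and $bs$ as the witness for $y_b$ when $x_1$ is $s$. Each non-empty sequence $\sigma$ determines an instance of one conjunction $M_q$. Make an atom true at a world iff it belongs to this instance for some $\sigma$ that is mapped to that world. By (1), the worlds $w(\sigma v)$ can serve as witnesses for the occurrences of $\Diamond$.

It remains to check $N_q$ at $w(\sigma v)$. In the atom $E_r(\bar p,\bar v_r)$, the predicate letter determines the states of $\sigma$, and the values of $\bar p$ determine its stacks. Hence the atom is true only at worlds $w(\sigma u\tau)$ such that $r$ gives an edge from $u$ to $v$. By (2), none of these is $w(\sigma v)$ or a successor of it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{undec}]
Let $\F$ omit the tree $T$, and put $n=2|T|$. Consider $\Phi_n(G_e)$, with $G_e$ from Lemma \ref{insep}.

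If $e\in A$, then all ranks in $G_e$ are less than some $\ell$. Order the sequences over $\{0,\ldots,\ell-1\}$ of length at most $n$ lexicographically, with a sequence preceding its extensions. Some frame in $\F$ contains a copy of this finite chain. Let $w(v_1\ldots v_j)$ be the world that corresponds to the sequence of the ranks of $v_1,\ldots,v_j$. Ranks increase along edges, so both conditions of Lemma \ref{meaning} hold. Thus $\Phi_n(G_e)\in\Sat(\F)$.

If $e\in B$, then $G_e$ has a cycle with vertices $v_i$, $i\in\mathbb{Z}_m$. In a frame that satisfies $\Phi_n(G_e)$, the map of Lemma \ref{meaning}, restricted to these vertices, is a cyclic system of height $n$. By Lemma \ref{forest}, the frame contains a copy of $T$. Thus $\Phi_n(G_e)\notin\Sat(\F)$.

A decision procedure for $\Sat(\F)$ would therefore separate $A$ from $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dicho}]
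A frame belongs to a universal class iff all its finite subframes do. Every finite subframe of a canonical frame is a subframe of a tree. So, if $\F$ contains every tree, it contains every canonical frame of the relevant reading. By Lemma \ref{canonical}, $\Sat(\F)$ then coincides with satisfiability over all frames of that reading, and Theorem \ref{decidable} applies.

If a tree $T$ is not in $\F$, then $\F$ omits $T$, since a copy of $T$ would be a subframe isomorphic to $T$. Now Theorem \ref{undec} applies.

A universal sentence with $j$ variables holds in all trees iff it holds in those with at most $j+1$ points. This makes the criterion effective. For such a sentence, the complement of $\Sat(\F)$ is recursively enumerable, by the standard translation into two-sorted first-order logic. When the criterion fails, the set $\{e:\Phi_n(G_e)\notin\Sat(\F)\}$ is therefore recursively enumerable, includes $B$ and is disjoint from $A$. By effective inseparability it is creative, and hence $\Sigma^0_1$-complete \cite{Rogers}.
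\end{proof}

\section{Time Terms and Links}\label{links}

From here on, the frame is $(\N,\leq)$. By Lemma \ref{meaning}, $\Phi_1(G)$ is satisfiable in it iff the vertices of $G$ can be mapped to $\N$ so that the values strictly increase along edges. This holds iff all ranks are finite. By Lemma \ref{ranks}, $\Sat((\N,\leq))$ is $\Pi^0_2$-hard.

The upper bound requires an analysis of arbitrary formulae, including those with $\exists$ and $\Diamond$ below $\Box$. This section provides the tools. Fix a formula $\phi$.

\begin{defi}
Each subformula $A$ receives a term $t_A$ and a list $\theta_A$ of terms for the variables bound above $A$. Put $t_\phi=o$, and let $\theta_\phi$ be empty. An immediate subformula $B$ of $A$ inherits $t_A$ and $\theta_A$, with the following changes:
\begin{enumerate}
\item If $A=\forall xB$, the variable $x$ is appended to the list.
\item If $A=\exists yB$, the term $e_A(t_A,\theta_A)$ is appended as the value of $y$.
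\item If $A=\Diamond B$, then $t_B=d_A(t_A,\theta_A)$.
\item If $A=\Box B$, then $t_B=b_A(t_A,\theta_A,i_A)$, where $i_A$ is a new \emph{index variable}.
\end{enumerate}
An \emph{instance} replaces index variables with natural numbers and the other variables with \emph{individual terms}. The latter are, inductively, the constants $c_0,c_1,\ldots$ and the instances of the terms $e_A(t_A,\theta_A)$. A \emph{time term} is an instance of some $t_A$.
\end{defi}

A time term that begins with some $b_A$ is a \emph{box term}, and its last argument is its \emph{index}. The other time terms are \emph{point terms}. The \emph{parent} $u^-$ of a time term $u\neq o$ is its first argument. The \emph{anchor} $u^\circ$ of a box term $u$ is the first point term in the sequence $u^-,u^{--},\ldots$

\begin{defi}
Let $\lambda,\lambda'$ be literals of $\phi$, with their variables replaced by the terms in $\theta_\lambda$ and $\theta_{\lambda'}$. If instances $\lambda\sigma$ and $\lambda'\sigma'$ are complementary, then $(t_\lambda\sigma,t_{\lambda'}\sigma')$ is a \emph{link} of $(\lambda,\lambda')$.
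\end{defi}

By unification, the links of $(\lambda,\lambda')$, if there are any, are exactly the instances of one pair $(U,V)$ of terms. I call this pair a \emph{general link}. Let $N$ be the number of ordered pairs $(\lambda,\lambda')$ that have links.

\begin{defi}
Let $g$ be any function from box terms to $\N$. The \emph{re-indexing} $\hat g$ replaces the index of each box subterm $\beta$ of a term with $g(\beta)$, simultaneously.
\end{defi}

In the terms assigned to the subformulae, the variable $i_A$ occurs only as the last argument of $b_A(t_A,\theta_A,i_A)$. Therefore, $\hat g$ maps links of $(\lambda,\lambda')$ to links of $(\lambda,\lambda')$. It also preserves parents and anchors.

\begin{defi}
The \emph{constraint graph} has the time terms as vertices. It has an arrow $u^-\to u$ for each time term $u\neq o$. It has a \emph{strict} arrow $v\to u^\circ$ for each link $(u,v)$ such that $u$ is a box term that does not occur in $v$.
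\end{defi}

\begin{lem}\label{excluded}
For each time term $v$ there is a set $X(v)$ of at most $N$ numbers with the following property. If $(u,v)$ is a link and $u$ is a box term, then the index of $u$ is in $X(v)$ or there is a strict arrow $v\to u^\circ$.
\end{lem}

\begin{proof}
Let $(u,v)$ be an instance of the general link $(U,V)$, and let $i$ be the index variable of $U$. If $i$ occurs in $V$, then $v$ determines its value. Put this value into $X(v)$. Each general link contributes at most one number.

Suppose that $i$ does not occur in $V$. It does not occur in the anchor of $U$ either. Otherwise $u^\circ$ would determine the index of $u$, whereas re-indexing $u$ alone changes that index and leaves $u^\circ$ fixed. So we may replace the value of $i$ with a number that does not occur in $v$. This gives a link $(u',v)$ such that $u'$ has the anchor $u^\circ$ and does not occur in $v$.
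\end{proof}

Links between point terms will be handled by a colouring. Related results on separating terms in finite algebras are found in \cite{Braitt}.

\begin{lem}\label{colour}
Let $U,V$ be non-unifiable terms, possibly with common variables, in a signature with finitely many symbols of positive arity. Then the ground terms have a colouring $\chi$ with finitely many colours such that $\chi(U\sigma)\neq\chi(V\sigma)$ for every ground substitution $\sigma$.
\end{lem}

\begin{proof}
Let $\sim$ be the least equivalence relation on the subterms of $U$ and $V$ such that $U\sim V$ and such that $f(\bar s)\sim f(\bar t)$ implies $s_j\sim t_j$ for all $j$. Let $D$ rounds of this decomposition suffice to generate it. By the usual criterion for unifiability \cite{Paterson}, one of two cases holds:
\begin{enumerate}
\item Two related terms begin with different function symbols.
\item There are terms $s_0,\ldots,s_n=s_0$, $n\geq1$, and argument places $p_0,\ldots,p_{n-1}$ such that the $p_j$-th argument of $s_j$ is related to $s_{j+1}$.
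\end{enumerate}
In case (2), let $p$ be the address $p_0\ldots p_{n-1}$. In case (1), put $n=1$ and let $p$ be any address of length one. Write $t|q$ for the subterm of $t$ at the address $q$. Let $\nu(t)$ be the largest $j$ such that $t|p^j$ exists.

Let $\chi_d(t)$ record, for every address $q$ of $t$ of length at most $d$, the first symbol of $t|q$ and the parity of $\nu(t|q)$. Symbols that do not occur in $U$ or $V$ are recorded alike. There are finitely many such records. If two terms agree in $\chi_d$ for some $d\geq1$, their corresponding arguments agree in $\chi_{d-1}$.

Put $\chi=\chi_{D+n}$, and suppose that $\chi(U\sigma)=\chi(V\sigma)$. Then $s\sigma$ and $s'\sigma$ agree in $\chi_n$ whenever $s\sim s'$. This excludes case (1). In case (2), induction on $j$ shows that $s_0\sigma|p_0\ldots p_{j-1}$ exists and agrees with $s_j\sigma$ in $\chi_{n-j}$. For $j=n$, the numbers $\nu(s_0\sigma|p)$ and $\nu(s_0\sigma)$ thus have the same parity. But they differ by one.
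\end{proof}

\section{sat-Criteria for Discrete Time}\label{criteria}

This section characterizes satisfiability on $(\N,\leq)$ by three properties of the links and the constraint graph.

\begin{thm}\label{crit}
$\phi$ is satisfiable on $(\N,\leq)$ iff the following conditions hold:
\begin{description}
\item[C1] There is no link of the form $(u,u)$.
\item[C2] Every point term has finite rank in the constraint graph.
\item[C3] If a path leads from a box term $\beta$ to a point term $t$, then $\beta$ occurs in $t$.
\end{description}
\end{thm}

\begin{proof}[Proof of necessity]
Let $\phi$ be true at a moment $\|o\|$ of a model. Interpret the constants arbitrarily, and interpret the terms beginning with $e_A$ or $d_A$ by witnesses for $A$. For a box term $u$ with index $i$, put $\|u\|=\|u^-\|+i$. By induction, every instance of a subformula $A$ is true at the value of the corresponding instance of $t_A$. Hence the two members of a link have different values, which gives C1. Moreover, $\|u^-\|\leq\|u\|$ for every time term $u\neq o$.

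Let the link $(u,v)$ give rise to a strict arrow. Then every re-indexing satisfies
\begin{equation}\label{strict}
\|\hat g(v)\|<\|\hat g(u^-)\|.
\end{equation}
Otherwise, change $g$ at $u$ to $\|\hat g(v)\|-\|\hat g(u^-)\|$. This affects neither $\hat g(v)$ nor $\hat g(u^-)$, because $u$ occurs in neither $v$ nor $u^-$. The result is a link whose members have the same value.

Let $g_0$ be constantly zero. Then $\|\hat g_0(u^-)\|=\|\hat g_0(u^\circ)\|$ for each box term $u$. By (\ref{strict}), the value $\|\hat g_0(\cdot)\|$ increases along strict arrows, and it does not decrease along the others. So a path that ends in $t$ has at most $\|\hat g_0(t)\|$ strict arrows. At most $|\phi|$ of the other arrows can follow one another. This gives C2.

For C3, suppose that a path leads from $\beta$ to $t$ and that $\beta$ does not occur in $t$. Choose $g(\beta)>\|\hat g_0(t)\|$, and let $g$ be zero elsewhere. Then $\hat g(t)=\hat g_0(t)$. I claim that $\|\hat g(x)\|\geq\|\hat g(\beta)\|$ for every $x$ on the path. Arrows from parents preserve this. Consider a strict arrow $v\to u^\circ$, and assume the claim for $v$. By (\ref{strict}),
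\[
\|\hat g(\beta)\|\leq\|\hat g(v)\|<\|\hat g(u^-)\|.
\]
If $\beta$ were one of the box terms $u^-,u^{--},\ldots$ that precede $u^\circ$ in this sequence, then $\|\hat g(u^-)\|$ would equal $\|\hat g(\beta)\|$. So it is not, and $\|\hat g(u^\circ)\|=\|\hat g(u^-)\|$. This proves the claim. For $x=t$, it contradicts the choice of $g(\beta)$.
\end{proof}

\begin{proof}[Proof of sufficiency]
By C1, the two members of a general link are not unifiable. Take the product of the colourings that Lemma \ref{colour} provides for the general links. This is a colouring $\chi$, with colours $0,\ldots,C-1$, that separates the members of every link.

For a point term $t$, let $r(t)$ be its rank. Let $m(t)$ be the largest index of a box term from which a path leads to $t$, or $0$ if there is none. Both numbers exist, by C2 and C3. Put $K=C(N+1)$ and
\[
\val(t)=K\bigl(m(t)+r(t)+1\bigr)+(N+1)\chi(t)+j,
\]
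where $j\in\{0,\ldots,N\}$ is chosen so that $\val(t)\notin X(t)$; cf.\ Lemma \ref{excluded}. For a box term $u$, let $\val(u)$ be its index.

If $x\to t$ is an arrow into a point term, then
\begin{equation}\label{increase}
\val(x)<\val(t).
\end{equation}
Indeed, if $x$ is a point term, then $m(x)\leq m(t)$ and $r(x)<r(t)$. If $x$ is a box term, then $\val(x)\leq m(t)$.

Call a term \emph{legal} if each of its box subterms $u$ satisfies $\val(u^-)\leq\val(u)$. For a legal box term $u$, we have $\val(u^\circ)\leq\val(u)$. I claim that the members of a link $(u,v)$ of legal terms have different values. Since links are symmetric, there are three cases.
\begin{enumerate}
\item Both are point terms. Their colours differ, so their values differ modulo $K$.
\item $u$ is a box term and $v$ is a point term. By Lemma \ref{excluded}, either $\val(u)\in X(v)$, which $\val(v)$ avoids, or there is an arrow $v\to u^\circ$. In the latter case, $\val(v)<\val(u^\circ)\leq\val(u)$ by (\ref{increase}).
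\item Both are box terms. They are distinct by C1, so one of them, say $u$, does not occur in the other. Then there is an arrow $v\to u^\circ$, and again $\val(v)<\val(u)$.
\end{enumerate}

Now take the legal individual terms as the domain. Call an instance $A\sigma$ of a subformula legal if $t_A\sigma$ and the terms in $\theta_A\sigma$ are legal. Make an atom true at the moment $s$ iff it is a legal instance $\lambda\sigma$ of an unnegated literal with $\val(t_\lambda\sigma)=s$.

Every legal instance $A\sigma$ is then true at $\val(t_A\sigma)$. This is shown by induction on $A$. For negated literals, it follows from the claim. The cases $\wedge$, $\forall$ and $\exists$ are immediate. For $\Diamond$, use (\ref{increase}). For $\Box$, every moment $s\geq\val(t_A\sigma)$ is the index, and hence the value, of a legal instance for the immediate subformula. In particular, $\phi$ is true at $\val(o)$.
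\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{time}]
Hardness was shown in section \ref{links}. Links and arrows are recursively enumerable, so C1 and C3 are $\Pi^0_1$ conditions. C2 says that for every point term $t$ there is an $\ell$ such that no path of length $\ell$ ends in $t$. It remains to show that the existence of such a path is decidable, given $t$ and $\ell$.

Each arrow stems from a subformula or from a general link. There are finitely many ways to choose these for the $\ell$ arrows. Each choice gives a finite system of equations between terms, together with conditions that certain terms do not occur in certain others. The system is solvable iff the equations have a most general unifier that satisfies these conditions. For if a condition fails for that unifier, it fails for all its instances. If all conditions hold, replace the remaining variables with new, pairwise distinct constants and numbers. Hence C2 is a $\Pi^0_2$ condition, and Theorem \ref{crit} gives the upper bound.
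\end{proof}

\section{The Next-Time Operator}\label{next}

This section proves the second part of Theorem \ref{time}. The formula $\nx A$ is true at $s$ iff $A$ is true at $s+1$. Membership in $\Sigma^1_1$ is standard, since countable domains suffice. For hardness, I will simulate disjunction by the choice of a moment.

\begin{defi}
Let $S$ be a monadic predicate letter. For a finite non-empty set $J\subseteq\N$ with maximum $m$ and a new variable $e$, put
\[
\Diamond_JA\;=\;\exists e\Bigl(\Diamond(Se\wedge A)\wedge\bigwedge_{i\leq m,\;i\notin J}\nx^i\neg Se\wedge\nx^{m+1}\Box\neg Se\Bigr).
\]
\end{defi}

$\Diamond_JA$ implies that $\nx^jA$ holds for some $j\in J$. The converse holds in every model with domain $\N$ in which $Sn$ is true exactly at the moment $n$.

I use Harel's theorem \cite{Harel} that the following problem is $\Sigma^1_1$-complete. Given finitely many tiles, horizontal and vertical matching relations and a tile $t_0$, is there a tiling of $\N\times\N$ in which $t_0$ occurs infinitely often in the first column?

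\begin{proof}[Proof of the second part of Theorem \ref{time}]
Take a monadic letter $P_t$ for each tile $t$. Consider the following clauses, where $k$ will be fixed shortly:
\begin{enumerate}
\item $\bigvee_tP_tx$;
\item $\neg P_tx\vee\neg P_{t'}y$, whenever $t'$ may not stand to the right of $t$;
\item $\neg P_tx\vee\nx^k\neg P_{t'}x$, whenever $t'$ may not stand above $t$.
\end{enumerate}
Number all occurrences of disjuncts in these clauses as $L_1,\ldots,L_n$, and regard a clause $\gamma$ as the set of the numbers of its disjuncts. Put $K=2^n$ and $k=2K$. With a sentence letter $C$, define
\begin{align*}
J_\gamma&=\{2^i:i\in\gamma\}, &
A_\gamma&=\bigwedge_{i\in\gamma}\nx^{K-2^i}L_i,\\
Z&=C\wedge\bigwedge_{0<i<k}\nx^i\neg C, &
B&=Z\wedge\bigwedge_\gamma\Diamond_{J_\gamma}A_\gamma .
\end{align*}
The required formula, which contains no $\vee$, is
\[
\psi\;=\;Z\;\wedge\;\exists z\,\Box\Diamond(C\wedge\nx^KP_{t_0}z)\;\wedge\;\forall x\exists y\,\Box\Diamond_{\{0,\ldots,k-1\}}B .
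\]

Suppose that $\psi$ is satisfiable, without loss of generality at the moment $0$. Fix a value of $x$ and its witness $y$. Among any $k$ consecutive moments, one satisfies $B$ and hence $C$. As $Z$ holds at $0$, the formula $B$ holds at $0$. If $B$ holds at $jk$, then the only moment among $jk+1,\ldots,jk+k$ at which $C$ can hold is the last. So $B$ holds at every multiple of $k$, and $C$ holds only there.

For each $j$ and $\gamma$, the formula $A_\gamma$ thus holds at $jk+2^i$ for some $i\in\gamma$. Its conjunct for $i$ makes $L_i$ true at $jk+K$. So all clauses hold at the moments $jk+K$. Let $a_0$ be the witness for $z$, and let $a_{h+1}$ be the witness for $y$ when $x$ is $a_h$. At the point $(h,j)$, place a tile $t$ such that $P_ta_h$ holds at $jk+K$, choosing $t_0$ whenever possible. This is a tiling of the required kind.

Conversely, let such a tiling be given. Take the domain $\N$, with the witnesses $z=0$ and $y=x+1$. Interpret $S$ as above, and let $C$ hold exactly at the multiples of $k$. At the moment $jk+K$, let $P_th$ hold iff $t$ is the tile at $(h,j)$.

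The numbers $K+2^{i'}-2^i$, for $i\neq i'$, are pairwise distinct, lie strictly between $0$ and $k$, and differ from $K$. At all moments that are congruent to $K+2^{i'}-2^i$ modulo $k$, make all the $P_t$ true of everything if $L_i$ is unnegated, and true of nothing otherwise. Then $L_i$ holds at these moments for all values of $x$ and $y$. This includes the disjuncts that begin with $\nx^k$. At the remaining moments, interpret the $P_t$ arbitrarily.

Given $j$, $\gamma$ and $x$, choose $i'\in\gamma$ such that $L_{i'}$ holds at $jk+K$. Then $A_\gamma$ holds at $jk+2^{i'}$: its conjunct for $i'$ holds by this choice, and its other conjuncts hold by the preceding paragraph. So $B$ holds at all multiples of $k$, and $\psi$ is true at $0$.
\end{proof}

\section{Outlook}\label{outlook}

On the frames of S4, Lampert's reduction to two literals survives the addition of modal operators: Lemma \ref{short} needs only the two branches of the formula that lead to the clashing literals. Once a tree is omitted while the depth remains unbounded, no criterion for abandoning proof paths can be both correct and terminating. On $(\N,\leq)$ there is not even a complete effective calculus, since the contradictory formulae are $\Sigma^0_2$-complete.

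Three questions remain open. First, Theorem \ref{dicho} does not cover classes of bounded depth. These include the classical case, so a different criterion is needed for them. Second, a class that is not closed under subframes may contain copies of all trees without containing the canonical frames. The directed preorders are an example, and neither half of the dichotomy applies to them. Third, all results above presume constant domains. It would be of interest to know whether the criteria C1 to C3 have a counterpart for domains that vary over time.

\begin{thebibliography}{99}
\bibitem{Boerger} B\"orger, E., Gr\"adel, E. \& Gurevich, Y.: \emph{The Classical Decision Problem}, Springer 2001.
\bibitem{Braitt} Braitt, M., Hobby, D. \& Silberger, D.: ``Antiassociative Groupoids'', \emph{Mathematica Bohemica 142}, 2017, 27--46.
\bibitem{Harel} Harel, D.: ``Recurring Dominoes: Making the Highly Undecidable Highly Understandable'', \emph{Annals of Discrete Mathematics 24}, 1985, 51--72.
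\bibitem{Hemaspaandra} Hemaspaandra, E.: ``The Complexity of Poor Man's Logic'', \emph{Journal of Logic and Computation 11}, 2001, 609--622.
\bibitem{Hillebrand} Hillebrand, G., Kanellakis, P., Mairson, H. \& Vardi, M.: ``Undecidable Boundedness Problems for Datalog Programs'', \emph{Journal of Logic Programming 25}, 1995, 163--190.
\bibitem{Hodkinson} Hodkinson, I., Wolter, F. \& Zakharyaschev, M.: ``Decidable Fragments of First-Order Temporal Logics'', \emph{Annals of Pure and Applied Logic 106}, 2000, 85--134.
\bibitem{Hooper} Hooper, P.K.: ``The Undecidability of the Turing Machine Immortality Problem'', \emph{Journal of Symbolic Logic 31}, 1966, 219--234.
\bibitem{Joshi} Joshi, V. \& Padmanabha, A.: ``A Decidable Bundled Fragment of First-Order Modal Logic Without Finite Model Property'', arXiv:2506.01421, 2025.
\bibitem{Kari} Kari, J. \& Ollinger, N.: ``Periodicity and Immortality in Reversible Computing'', in: \emph{MFCS 2008, Lecture Notes in Computer Science 5162}, Springer 2008, 419--430.
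\bibitem{Kontchakov} Kontchakov, R., Kurucz, A. \& Zakharyaschev, M.: ``Undecidability of First-Order Intuitionistic and Modal Logics with Two Variables'', \emph{Bulletin of Symbolic Logic 11}, 2005, 428--438.
\bibitem{Lampert} Lampert, T.: ``A Decision Procedure for Herbrand Formulae without Skolemization'', arXiv:1709.00191, 2017.
\bibitem{Michaliszyn} Michaliszyn, J. \& Otop, J.: ``Elementary Modal Logics over Transitive Structures'', in: \emph{CSL 2013, LIPIcs 23}, 2013.
\bibitem{Ohlbach} Ohlbach, H.J.: ``A Resolution Calculus for Modal Logics'', in: \emph{CADE-9, Lecture Notes in Computer Science 310}, Springer 1988, 500--516.
\bibitem{Paterson} Paterson, M.S. \& Wegman, M.N.: ``Linear Unification'', \emph{Journal of Computer and System Sciences 16}, 1978, 158--167.
\bibitem{Rogers} Rogers, H.: \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill 1967.
\bibitem{Rybakov} Rybakov, M. \& Shkatov, D.: ``Algorithmic Properties of First-Order Modal Logics of Linear Kripke Frames in Restricted Languages'', arXiv:2105.11811, 2021.
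\bibitem{Wallen} Wallen, L.A.: \emph{Automated Deduction in Nonclassical Logics}, MIT Press 1990.
\bibitem{Wolter} Wolter, F. \& Zakharyaschev, M.: ``Decidable Fragments of First-Order Modal Logics'', \emph{Journal of Symbolic Logic 66}, 2001, 1415--1438.
\end{thebibliography}
\end{document}
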